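# A Short Convergence Proof for the Gauss-Newton Based BFGS Method for Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Li and Fukushima for their BFGS method for equations with symmetric Jacobian. Suppose that the Jacobian is continuous, bounded and uniformly nonsingular on an open convex set containing the relevant level set, and that the solution is unique. Then the iterates converge to it R-superlinearly. If the Jacobian is also Hölder continuous at the solution, they converge Q-superlinearly, with square summable error ratios. The proof needs no preliminary linear rate, no steplength estimate and no bound on the BFGS matrices. Uniqueness, which appears in the original statement, has to be assumed: without it the iterates may diverge.

**Key words:** BFGS method, symmetric equations, global convergence, superlinear convergence

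## 1 Introduction

The global theory of the BFGS method with inexact line search begins with Powell's theorem for convex minimization [11], which Byrd and Nocedal [2] reworked around the function $\operatorname{tr}B-\ln\det B$. Li and Fukushima [9] carried the theory over to equations with a symmetric, possibly indefinite, Jacobian by letting the BFGS matrix approximate the square of the Jacobian. A norm descent variant of their method was developed in [6].

The proof in [9] has five stages:

1. Half of the iterations are shown to be well behaved, by a theorem of [2].
2. The steplengths of those iterations are bounded below.
3. Global and R-linear convergence follow, so the errors are summable.
4. Deterioration estimates for the BFGS matrices and their inverses give the Dennis-Moré condition [3].
5. That condition gives unit steps and superlinear convergence.

The superlinear convergence theorem of [2] can replace the fourth stage. It takes summability as a hypothesis, however, so the first three stages remain. The recent analyses of BFGS for minimization in [8] and [12] also prove a linear rate first.

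Our purpose is to show that this preparation is unnecessary. Global convergence needs only one well behaved subsequence and a passage to the limit. For the rate, we use only that the residual ratios $\gamma_k=\|g_{k+1}\|/\|g_k\|$ are bounded and that a good unit step is accepted. This gives

$$\sum_{k=k_0}^{N-1}\gamma_k^2\le C\Big(1+\sum_{k=k_0}^{N-1}\omega_k^2\Big),$$

where $\omega_k\to0$ measures the variation of the Jacobian near the solution. The inequality is then used twice. First, it shows that $\gamma_k^2$ tends to zero on average, which is enough for R-superlinear convergence. Under a Hölder condition the right-hand side is therefore bounded, and so $\gamma_k\to0$. We obtain Theorems 3.1 and 3.2 of [9] under their hypotheses (Assumptions A and B below), with the uniqueness of the solution stated explicitly. The rate conclusions are somewhat stronger than in [9].

Several ingredients are borrowed, although we prove all that we use. Lemma 2.3 is a variant of the results of Byrd and Nocedal [2], and identity (2.8) appears in this form in Rodomanov [12, Lemma 2.1]. The use of the arithmetic-geometric mean inequality follows Rodomanov and Nesterov [13]. For convex minimization, Griewank [5] derived R-superlinear convergence from the same function without a Hölder condition. The idea that rejected unit steps are paid for by improvement of the matrix occurs in [7] and [8]. Lemma 2.2 uses Ekeland's penalization argument [4], and Lemma 3.1 adapts the usual limiting argument for the Armijo rule [1].

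Section 2 states the algorithm and three basic lemmas. Section 3 proves global and superlinear convergence. Section 4 derives the two theorems of [9] on a modified update from the same arguments, and closes with the examples concerning uniqueness.

## 2 The Algorithm and Its Basic Properties

Let $g:R^n\to R^n$ be differentiable with symmetric Jacobian $\nabla g$. We wish to solve

$$g(x)=0. \tag{2.1}$$

We write $g_k=g(x_k)$ and use the Euclidean norm and its operator norm. Constants, including those implied by $O(\cdot)$, do not depend on the iteration index. The method of [9] is as follows.

**Algorithm 1**

**Step 0.** Fix $x_0$, a symmetric positive definite matrix $B_0$, numbers $r,\rho\in(0,1)$ and $\sigma_1,\sigma_2,\lambda_{-1}>0$, and positive numbers $\epsilon_k$ with $\sum_k\epsilon_k\le\epsilon<\infty$. Repeat Steps 1–5 for $k=0,1,\ldots$.

**Step 1.** Compute $q_k$ and $p_k$ from

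$$q_k=\frac{g(x_k+\lambda_{k-1}g_k)-g_k}{\lambda_{k-1}},\qquad B_kp_k=-q_k. \tag{2.2}$$

**Step 2.** Set $\lambda_k=1$ and skip Step 3 if

$$\|g(x_k+p_k)\|\le\rho\|g_k\|. \tag{2.3}$$

**Step 3.** Take for $\lambda_k$ the largest $\lambda\in\{1,r,r^2,\ldots\}$ such that

$$\|g(x_k+\lambda p_k)\|^2\le(1+\epsilon_k)\|g_k\|^2-\lambda^2(\sigma_1\|g_k\|^2+\sigma_2\|p_k\|^2). \tag{2.4}$$

**Step 4.** Set $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$, $\delta_k=g_{k+1}-g_k$ and $y_k=g(x_k+\delta_k)-g_k$.

**Step 5.** Keep $B_{k+1}=B_k$ unless $y_k^Ts_k>0$, in which case set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.5}$$

We suppose that $g_k\ne0$ for all $k$, since otherwise a solution has been found. Then (2.4) holds for all small $\lambda>0$. As the update preserves positive definiteness, the iteration is well defined. Let

$$\Omega=\{x\mid\|g(x)\|\le e^{\epsilon/2}\|g_0\|\}.$$

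**Lemma 2.1** *All iterates lie in $\Omega$, and $\{\|g_k\|\}$ converges. If its limit is positive, then $\lambda_k\to0$ and $s_k\to0$.*

**Proof** Both tests give $\|g_{k+1}\|^2\le e^{\epsilon_k}\|g_k\|^2$. Hence $\exp(-\sum_{i<k}\epsilon_i)\|g_k\|^2$ is nonincreasing, which proves the first sentence. If the limit is positive, then (2.3) fails for large $k$, and (2.4) gives

$$\sigma_1\lambda_k^2\|g_k\|^2+\sigma_2\|s_k\|^2\le(1+\epsilon_k)\|g_k\|^2-\|g_{k+1}\|^2\to0.\qquad\square$$

**Assumption A** There is an open convex set $\Omega_1\supset\Omega$ on which (i) $\nabla g$ is continuous, (ii) $\nabla g$ is symmetric and bounded, and (iii) $\|\nabla g(x)p\|\ge m\|p\|$ for all $p$, with a constant $m>0$.

**Remark** Theorem 3.1 of [9] asserts convergence to *the unique* solution. Uniqueness is obtained there from the inequality $m\|x-y\|\le\|g(x)-g(y)\|$ on $\Omega_1$, which is presented as a consequence of Assumption A. The examples in Section 4 show that Assumption A implies neither uniqueness nor convergence. We therefore list uniqueness as a hypothesis. Since it is part of the original conclusion, this excludes no case in which that conclusion is true.

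**Lemma 2.2** *Under Assumption A, every $x\in\Omega$ lies within distance $2\|g(x)\|/m$ of a solution of (2.1).*

**Proof** Let $z$ minimize the continuous coercive function $F(v)=\|g(v)\|+\frac m2\|v-x\|$ over $R^n$. From $F(z)\le F(x)$ we get $z\in\Omega$ and $\|z-x\|\le2\|g(x)\|/m$. The vector $h=-\nabla g(z)^{-1}g(z)$ has norm at most $\|g(z)\|/m$, so

$$F(z+th)\le F(z)-\tfrac t2\|g(z)\|+o(t)\qquad(t\downarrow0).$$

Minimality forces $g(z)=0$. □

The next lemma contains everything we need about the update.

**Lemma 2.3** *Let $B_{k_0}$ be symmetric positive definite, and let (2.5) hold for $k\ge k_0$ with arbitrary vectors satisfying $y_k^Ts_k>0$.*

*(i) If $\|y_k\|=O(\|s_k\|)$ and $\|s_k\|^2=O(y_k^Ts_k)$, then there is $\beta>0$ such that, for infinitely many $k$,*

$$\|B_ks_k\|\le\beta\|s_k\|\quad\text{and}\quad\|s_k\|^2\le\beta s_k^TB_ks_k. \tag{2.6}$$

*(ii) Let $G$ be symmetric and nonsingular, and put*

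$$\eta_k=\min\Big\{1,\frac{\|(B_k-G^2)s_k\|}{\|s_k\|}\Big\}. \tag{2.7}$$

*If $y_k=G^2s_k+O(\omega_k\|s_k\|)$ with $0\le\omega_k\to0$, then there is a constant $C$ such that, for all $N>k_0$,*

$$\sum_{k=k_0}^{N-1}\eta_k^2\le C\Big(1+\sum_{k=k_0}^{N-1}\omega_k^2\Big).$$

**Proof** Dividing $s_k$ and $y_k$ by $\|s_k\|$, we may take $\|s_k\|=1$. For a unit vector $s$ and a vector $u=ts+w$ with $t>0$ and $w\perp s$, define

$$\phi(u,s)=(t-1-\ln t)+\|w\|^2/t.$$

Fix $k$ and put $s=s_k$. The matrices $B_k$ and $B_{k+1}$ both have the form

$$B_k-\frac{B_kss^TB_k}{s^TB_ks}+\frac{uu^T}{t},$$

with $u=B_ks$ and $u=y_k$ respectively. The first two terms together annihilate $s$. In an orthonormal basis ending with $s$, the matrix therefore reads

$$\begin{pmatrix}S+ww^T/t&w\\ w^T&t\end{pmatrix},$$

where $S$ does not depend on $u$. Its trace is $\operatorname{tr}S+t+\|w\|^2/t$ and its determinant is $t\det S$. Thus $\psi(B)=\operatorname{tr}B-\ln\det B$ satisfies

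$$\psi(B_{k+1})-\psi(B_k)=\phi(y_k,s_k)-\phi(B_ks_k,s_k). \tag{2.8}$$

Since $\psi>0$ on positive definite matrices, summation gives

$$\sum_{k=k_0}^{N-1}\phi(B_ks_k,s_k)\le\psi(B_{k_0})+\sum_{k=k_0}^{N-1}\phi(y_k,s_k). \tag{2.9}$$

(i) An upper bound on $\phi$ is equivalent to keeping $t$ in a compact subset of $(0,\infty)$ and $w$ in a bounded set. So the hypothesis gives $\phi(y_k,s_k)\le C$ for some $C$. By (2.9), $\phi(B_ks_k,s_k)\le C+1$ infinitely often, and these indices satisfy (2.6) with a fixed $\beta$.

(ii) Replacing $(B_k,s_k,y_k)$ by $(G^{-1}B_kG^{-1},Gs_k,G^{-1}y_k)$ preserves (2.5) and changes the two relative errors only by bounded factors. We may thus take $G=I$, and again $\|s_k\|=1$.

Put $d=\|u-s\|$, so that $d^2=(t-1)^2+\|w\|^2$. The inequalities $1-1/t\le\ln t\le2(\sqrt t-1)$ and $t\le1+d$ yield

$$\frac{d^2}{t}\ \ge\ \phi(u,s)\ \ge\ \frac{d^2}{(1+\sqrt t)^2}\ \ge\ \frac{d^2}{4+2d}\ \ge\ \frac16\min\{1,d^2\}.$$

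For $u=y_k$ we have $d=O(\omega_k)$ and $t\to1$, so $\phi(y_k,s_k)=O(\omega_k^2)$. For $u=B_ks_k$ we get $\phi(B_ks_k,s_k)\ge\eta_k^2/6$. Now apply (2.9). □

## 3 Global and Superlinear Convergence

We begin with a property of the line search. Like Lemma 2.1, it holds for any rule that produces positive definite matrices $B_k$.

**Lemma 3.1** *Let (i) and (ii) of Assumption A hold. Suppose that, along a subsequence, (2.6) holds with a fixed $\beta$ and $x_k$ tends to a point $\bar x$ at which $\nabla g$ is nonsingular. Then the whole sequence $\{g_k\}$ tends to zero.*

**Proof** Suppose not. By Lemma 2.1, $\bar x\in\Omega$, $g(\bar x)\ne0$, and the whole sequence $\{\lambda_k\}$ tends to zero. Along the subsequence we therefore have

$$q_k\to\bar q:=\nabla g(\bar x)g(\bar x)\ne0.$$

By (2.2), condition (2.6) says that $\|q_k\|\le\beta\|p_k\|$ and $\|p_k\|^2\le-\beta q_k^Tp_k$. Hence $p_k$ is bounded, and on a further subsequence $p_k\to\bar p$ with $\bar p\ne0$ and $\bar q^T\bar p<0$.

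For large $k$, Step 3 rejected the steplength $\mu_k=\lambda_k/r$, so

$$\frac{\|g(x_k+\mu_kp_k)\|^2-\|g_k\|^2}{\mu_k}>-\mu_k(\sigma_1\|g_k\|^2+\sigma_2\|p_k\|^2).$$

The function $\|g\|^2$ is continuously differentiable near $\bar x$, and by symmetry its gradient at $\bar x$ is $2\bar q$. Passing to the limit gives $2\bar q^T\bar p\ge0$, a contradiction. □

**Theorem 3.1** *Under Assumption A, equation (2.1) has a solution. If it has only one, $x^*$, then the iterates of Algorithm 1 converge to $x^*$.*

**Proof** Lemma 2.2 gives existence and, when the solution is unique, the bound $\|x-x^*\|\le2\|g(x)\|/m$ on $\Omega$. So $\Omega$ is compact, and it is enough to prove that $g_k\to0$.

Suppose not. By Lemma 2.1, $\|g_k\|$ has a positive limit, $\lambda_k\to0$ and $s_k\to0$. Since $\nabla g$ is uniformly continuous on a compact neighbourhood of $\Omega$,

$$g(x_k+h_k)-g_k=\nabla g(x_k)h_k+o(\|h_k\|)\quad\text{whenever }h_k\to0.$$

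Taking $h_k=\lambda_{k-1}g_k$, $s_k$ and $\delta_k$ in turn, we obtain

$$q_k=\nabla g(x_k)g_k+o(1),\qquad y_k=\nabla g(x_k)^2s_k+o(\|s_k\|).$$

For large $k$, the first relation gives $q_k\neq0$ and hence $s_k\ne0$. The second gives $\|y_k\|=O(\|s_k\|)$ and, by symmetry, $y_k^Ts_k\ge\frac12m^2\|s_k\|^2$. Thus (2.5) is eventually always used, and Lemma 2.3 (i) provides infinitely many indices satisfying (2.6). The corresponding iterates accumulate in $\Omega$, so Lemma 3.1 gives $g_k\to0$, a contradiction. □

We turn to the rate. When $x_k$ converges to a solution $x^*$, let $G=\nabla g(x^*)$, define $\eta_k$ by (2.7), and for large $k$ put

$$\gamma_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad\omega_k=\max\big\{\|\nabla g(x)-G\|\ \big|\ \|x-x^*\|\le\|g_k\|^{1/2}\big\}. \tag{3.1}$$

The square root ensures that this ball eventually contains any point at distance $O(\|g_k\|)$ from $x^*$. The following lemma is also independent of the update rule.

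**Lemma 3.2** *Let (i) and (ii) of Assumption A hold, and let $x_k$ converge to a solution $x^*$ at which $G$ is nonsingular. Then $\omega_k\to0$, and for large $k$ we have $s_k\ne0$,*

$$y_k=G^2s_k+O(\omega_k\|s_k\|)\quad\text{and}\quad\gamma_k=O(\eta_k+\omega_k). \tag{3.2}$$

*Moreover, there is $\bar\eta>0$ such that (2.3) holds for all large $k$ with $\eta_k\le\bar\eta$.*

**Proof** Continuity gives $\omega_k\to0$. Since $G$ is nonsingular, $\|g_k\|$ and $\|x_k-x^*\|$ are eventually within constant factors of each other. As $\gamma_k\le e^{\epsilon/2}$, both $s_k$ and $\delta_k$ are $O(\|g_k\|)$. For any vectors $h_k=O(\|g_k\|)$, the mean value inequality gives, for large $k$,

$$\|g(x_k+h_k)-g_k-Gh_k\|\le\omega_k\|h_k\|. \tag{3.3}$$

The choices $h_k=s_k$ and $h_k=\delta_k$ prove the first part of (3.2). The choice $h_k=\lambda_{k-1}g_k$ gives $\|q_k-Gg_k\|\le\omega_k\|g_k\|$, so $q_k\neq0$ and $s_k\ne0$.

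Let $c=\frac12\min\{1,\|G^{-2}\|^{-1}\}$, and consider large $k$ with $\eta_k\le c$. Then $\|(B_k-G^2)p_k\|=\eta_k\|p_k\|$. Hence $\|q_k\|=\|B_kp_k\|\ge c\|p_k\|$, and so $p_k=O(\|g_k\|)$. The identity

$$G(g_k+Gp_k)=(Gg_k-q_k)+(G^2-B_k)p_k$$

and (3.3) with $h_k=p_k$ now give a constant $C>0$ such that

$$\|g(x_k+p_k)\|\le C(\eta_k+\omega_k)\|g_k\|.$$

Put $\bar\eta=\min\{c,\rho/(2C)\}$. If $k$ is large and $\eta_k\le\bar\eta$, then (2.3) holds, the unit step is taken, and $\gamma_k\le C(\eta_k+\omega_k)$. If $\eta_k>\bar\eta$, then simply $\gamma_k\le e^{\epsilon/2}\le(e^{\epsilon/2}/\bar\eta)\,\eta_k$. □

**Assumption B** For some $\alpha>0$, we have $\|\nabla g(x)-\nabla g(x^*)\|=O(\|x-x^*\|^\alpha)$ as $x\to x^*$.

**Theorem 3.2** *Let Assumption A hold and let $x^*$ be the only solution of (2.1). Then the iterates of Algorithm 1 satisfy $\|x_k-x^*\|^{1/k}\to0$. If Assumption B also holds, then*

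$$\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty\quad\text{and}\quad\frac{\|(B_k-\nabla g(x^*)^2)s_k\|}{\|s_k\|}\to0, \tag{3.4}$$

*and (2.3) holds for all large $k$. In particular, the convergence is then Q-superlinear and eventually $\lambda_k=1$.*

**Proof** By Theorem 3.1, Lemma 3.2 applies. It shows that $y_k^Ts_k>0$ from some index $k_0$ on. Combining (3.2) with Lemma 2.3 (ii), we get

$$\sum_{k=k_0}^{N-1}(\gamma_k^2+\eta_k^2)\le C\Big(1+\sum_{k=k_0}^{N-1}\omega_k^2\Big)\qquad(N>k_0). \tag{3.5}$$

Since $\omega_k\to0$, the right-hand side is $o(N)$. By the arithmetic-geometric mean inequality,

$$\Big(\frac{\|g_N\|}{\|g_{k_0}\|}\Big)^{2/(N-k_0)}\le\frac1{N-k_0}\sum_{k=k_0}^{N-1}\gamma_k^2\to0.$$

Hence $\|g_k\|^{1/k}\to0$.

Under Assumption B we have $\omega_k^2=O(\|g_k\|^\alpha)$, which is summable by the root test. Returning to (3.5), we find that $\sum(\gamma_k^2+\eta_k^2)<\infty$. In particular $\eta_k\to0$, so (2.3) eventually holds by Lemma 3.2. The assertions about $\|x_k-x^*\|$ follow because this quantity is comparable to $\|g_k\|$. □

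## 4 Extension

To dispense with uniform nonsingularity, Li and Fukushima [9, Section 4] also consider a modified algorithm, in which Step 5 applies (2.5) with $y_k$ replaced by

$$\bar y_k=y_k+\Big(\|g_k\|+\max\Big\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\}\Big)s_k.$$

If $s_k=0$, we keep $B_k$. Otherwise $\bar y_k^Ts_k>0$, so the matrices stay positive definite. Lemmas 2.1, 3.1 and 3.2 therefore remain valid, and they give Theorems 4.1 and 4.2 of [9] with almost no further work.

**Theorem 4.1** *Let (i) and (ii) of Assumption A hold. Suppose that, for some $\beta>0$, the iterates of the modified algorithm that satisfy (2.6) accumulate at a point where $\nabla g$ is nonsingular. Then $g_k\to0$, and all accumulation points of $\{x_k\}$ solve (2.1).*

**Proof** Apply Lemma 3.1 and the continuity of $g$. □

The indices in the set $J$ of [9, Theorem 4.1] satisfy (2.6) with $\beta=\max\{\beta_1,1/\beta_2\}$, in the notation used there. That theorem is thus included.

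**Theorem 4.2** *Let (i) and (ii) of Assumption A hold. Suppose that the iterates of the modified algorithm converge to a solution $x^*$ at which $\nabla g$ is nonsingular. Then $\|x_k-x^*\|^{1/k}\to0$. If Assumption B also holds, then (3.4) holds and eventually $\lambda_k=1$.*

**Proof** By Lemma 3.2, $y_k^Ts_k>0$ for large $k$, and hence

$$\bar y_k=y_k+\|g_k\|s_k=G^2s_k+O\big((\omega_k+\|g_k\|)\|s_k\|\big).$$

The proof of Theorem 3.2 now applies with $\omega_k+\|g_k\|$ in place of $\omega_k$. □

We finish with the uniqueness hypothesis of Section 3. It is automatic under Assumption A if $\Omega_1=R^n$, by Hadamard's theorem [10, Section 5.3], or if $\nabla g$ is positive definite on $\Omega_1$. The following two examples, which play no part in the proofs above, show that it cannot be omitted in general.

**Example 1** Let $f(u,v)=e^u\cos v-u$ and $g=\nabla f$. The Jacobian of $g$ is $e^u$ times a symmetric orthogonal matrix, and $\|g(u,v)\|\ge|e^u-1|$. So Assumption A holds on the strip $\Omega_1=\{|u|<1\}$ whenever $e^{\epsilon/2}\|g_0\|\le1/2$. Yet every point $z_j=(0,2\pi j)$, with $j$ an integer, solves (2.1).

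**Example 2** A small perturbation of Example 1 makes the iterates diverge. Let $D=\operatorname{diag}(1,-1)$ and $b=(0,1)^T$. Let $\chi$ be a smooth function equal to $1$ on the unit disc and to $0$ outside the disc of radius $2$. For small $a>0$, put

$$Q_j(x)=1+\tfrac12(x-z_j)^TD(x-z_j)+2^{-j}a^2b^T(x-z_j),$$

$$\tilde f(x)=f(x)+\sum_{j\ge0}\chi\Big(\frac{x-z_j}{a}\Big)\big(Q_j(x)-f(x)\big).$$

Within distance $2a$ of $z_j$, the derivatives of $Q_j-f$ of order $i=0,1,2$ are $O(a^{3-i})$, uniformly in $j$. Thus $\tilde f-f$ is supported in the strip and has Hessian $O(a)$. Consequently $g=\nabla\tilde f$ satisfies Assumption A for $x_0=z_0$ and small $a$. Within distance $a$ of $z_j$, we have $g(x)=D(x-z_j)+2^{-j}a^2b$.

Take $\rho=1/2$, $\lambda_{-1}=1$ and $B_0=(a^2/2\pi)I$. Suppose that

$$x_k=z_k,\qquad\lambda_{k-1}=1,\qquad B_k(2\pi b)=g_k,$$

as is true for $k=0$. Then $q_k=-g_k$ and $p_k=2\pi b$. The unit step leads to $z_{k+1}$ and halves the residual, so it is accepted. Moreover $y_k=D\delta_k=g_{k+1}$ and $y_k^Ts_k>0$, whence $B_{k+1}(2\pi b)=g_{k+1}$. By induction $x_k=z_k$ for all $k$, and the iterates are unbounded.
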